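# The Price of a Single Hadamard Transform: Tight Bounds for Dithered Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** One randomized Hadamard transform followed by a dithered $B$-level scalar quantizer is known to achieve $1+o(1)$ times the mean squared error of a uniformly random rotation. We determine the best possible $o(1)$ term. In every dimension $d\ge B^{3/2}$, the optimal worst-case errors for the two transforms have ratio
$$1+\Theta\big(B^{-7/5}\log^{2/5}B\big).$$
The lower bound covers arbitrary randomized, coordinate-dependent codebooks. The matching quantizer dithers all but about $(B/\log B)^{2/5}$ levels and translates the remaining ones rigidly. Both standard designs miss this rate: dithering every level as in DASHQuant gives $1+\Omega(1/B)$, and the undithered Lloyd–Max codebook gives $3+o(1)$. We also prove that in high dimension a single transform is strictly worse than a uniform rotation at every fixed bit width.

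## 1 Introduction

Many data-oblivious compression methods encode a unit vector $x\in\mathbb R^d$ by rotating it at random and rounding each coordinate to one of $B=2^b$ values. They are used in federated learning [VBP+21, VBP+22], similarity search and KV cache compression [ZDHM26]. After a uniform (Haar) rotation the rescaled coordinates are nearly Gaussian. The best error in high dimension is therefore the Lloyd–Max error
$$L_B:=\min_{p\in\mathbb R^B}\mathbb E\min_j(G-p_j)^2=\frac{\pi\sqrt3/2+o(1)}{B^2},\qquad G\sim\mathcal N(0,1).$$

Dense rotations are slow, so implementations often use $HD$, where $H$ is a normalized Hadamard matrix and $D$ is a diagonal matrix of independent signs $\varepsilon_j$. Each coordinate of $\sqrt d\,HDx$ then has the law of the Rademacher sum $X_x:=\sum_j\varepsilon_jx_j$, and one quantizer must serve all of these laws.

Feng, Indyk, Kapralov, Krachun and Prokhorov [FIK+26] showed that dithering solves this problem to first order. Their DASHQuant has error at most $(1+o(1))L_B$ for every $x$ and $d$. Can a better quantizer remove the $o(1)$ term? We show that it cannot, and we find the exact order to which the term can be reduced.

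### 1.1 Our results

A *$B$-level scheme* for a random orthogonal matrix $R$ consists of codebooks $\mathcal C_1,\dots,\mathcal C_d\subset\mathbb R$ of size at most $B$. They may be random and may depend on each other and on $R$, but not on $x$. The encoder selects $\widetilde z_i\in\mathcal C_i$ by any rule, and the decoder outputs $\widetilde x=R^\top\widetilde z/\sqrt d$. The error of the scheme is
$$\sup_{\|x\|_2=1}\mathbb E\|x-\widetilde x\|_2^2 .$$
Let $\mathrm{Had}(B,d)$ and $\mathrm{Haar}(B,d)$ be the infimum of the error for $R=HD$ and for Haar $R$. Throughout, $d$ is a power of two.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $B$ and all $d\ge B^{3/2}$,*
$$1+c\,\frac{\log^{2/5}B}{B^{7/5}}\ \le\ \frac{\mathrm{Had}(B,d)}{\mathrm{Haar}(B,d)}\ \le\ 1+C\,\frac{\log^{2/5}B}{B^{7/5}}.$$

There is a gap at small bit widths too.

**Theorem 1.2.** *For every $B\ge2$,*
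$$\lim_{d\to\infty}\mathrm{Had}(B,d)>L_B\ge\sup_d\mathrm{Haar}(B,d).$$

Finally, we compare the two existing designs with the optimum.

**Theorem 1.3.** *Let $R=HD$, and take the supremum of the error over $d$. As $B\to\infty$:*

1. *Nearest-point rounding to the undithered Gaussian Lloyd–Max codebook has error $(3+o(1))L_B$.*
2. *The dithered codebook of [FIK+26, Algorithm 1] has error at least $(1+c/B)L_B$, for an absolute constant $c>0$.*

The codebook in part 1 is the high-dimensional form of the one used by TurboQuant and EDEN. Thus the guarantee of [FIK+26] fails for it by a factor of three.

### 1.2 Related work

The closest work is [FIK+26]. We take from it the dither in quantile space and the comparison of $\mathbb Ee^{X_x^2/3}$ with its Gaussian value. Lin, Mirrokni and Woodruff [LMW26] improved its inner product guarantee, keeping the same $1+o(1)$ bound for the mean squared error.

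Earlier analyses of one transform lose constant factors [VBP+21, BVP+24], and sparse inputs are known to produce non-Gaussian coordinates [BKM+26]. These facts do not exclude a better randomized quantizer, and we know of no previous separation valid for all codebooks. Two transforms give Gaussian marginals as $d\to\infty$ [ZM26, BKM+26], and hence error tending to $L_B$. Theorem 1.2 therefore also separates one transform from two.

The first-order theory of optimal scalar quantizers is classical; see [GN98], and [NN01] for their outermost levels. We prove the finer estimates that we need. Our Fourier comparison is in the spirit of [KS10] and uses a subadditivity idea going back to Halász [Hal77]. The exponential sums are handled by van der Corput's method [GK91]. The stability argument is a discrete form of the Weierstrass field method, and the lower bound resembles Roth's discrepancy argument for arithmetic progressions [Rot64].

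## 2 Construction of the quantizer: the upper bound

Let $\varphi$ be the standard Gaussian density. Let $F$ and $f$ be the distribution function and density of $\mathcal N(0,3)$, so that $\varphi=6\pi\sqrt3\,f^3$. For a codebook $p=(p_1<\dots<p_B)$, write
$$e_p(t):=\min_j(t-p_j)^2,\qquad L(p):=\mathbb E\,e_p(G).$$
The Lloyd–Max codebook $q$ is the minimizer of $L$. It is unique [Fle64], and therefore symmetric.

We replace its central part by a randomly shifted grid in quantile space. The $J$ outermost points on each side keep their Lloyd–Max spacing and move with the last central point.

> **Algorithm 1: Dithered center, sliding tails**
>
> **Parameters:** $J=\lfloor c_0(B/\log B)^{2/5}\rfloor$, $\ T=q_{B-J}$, $\ \gamma=\dfrac{F(T)-F(-T)}{B-2J-1}$.
>
> **Shared randomness:** $D$ and an independent $U\sim\mathrm{Unif}[-\frac12,\frac12]$.
>
> **Codebook:**
> 1. For $J<j\le B-J$, set $p_j=F^{-1}\big(F(-T)+(j-J-1+U)\gamma\big)$.
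> 2. For $j>B-J$, set $p_j=q_j+(p_{B-J}-T)$.
> 3. For $j\le J$, set $p_j=q_j+(p_{J+1}+T)$.
>
> **Encode:** round each coordinate of $\sqrt d\,HDx$ to the nearest $p_j$, obtaining $\widetilde z$.
>
> **Decode:** return $\widetilde x=DH^\top\widetilde z/\sqrt d$.

**Theorem 2.1.** *For a small absolute constant $c_0>0$ and all sufficiently large $B$, Algorithm 1 satisfies*
$$\mathbb E\|x-\widetilde x\|_2^2\le\big(1+O(B^{-7/5}\log^{2/5}B)\big)L_B$$
*in every dimension and for every unit vector $x$.*

## 3 Proof sketch of Theorem 2.1

The error on input $x$ is $\mathbb Eg(X_x)$, where $g(t)=\mathbb E_Ue_p(t)$. In this sketch all errors are relative to $L_B$.

### 3.1 Central region

Dithering moves the codebook away from the Gaussian optimum. Stopping the dither $J$ levels from each end limits this cost to $O(1/(BJ))$. In return, $g$ is close to a multiple of $e^{t^2/3}$ in the center. For that function, a Rademacher sum has smaller expectation than a Gaussian, by an amount at least of order
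$$\kappa:=\sum_jx_j^4 .$$

### 3.2 Tail region

In the tails $g$ still oscillates. Near $T$ its period is about $a\asymp1/(J\sqrt{\log B})$. An input with about $a^{-2}$ equal coordinates has $\kappa\asymp a^2$ and produces a lattice of comparable spacing.

The cell widths drift, so this lattice stays aligned with the cell boundaries for about $\sqrt J$ cells. The error rises by about $\sqrt J/B$. The saving in the center covers this as long as
$$\frac{\sqrt J}{B}\lesssim\frac1{J^2\log B},\qquad\text{that is,}\qquad J\lesssim(B/\log B)^{2/5}.$$
Appendix B proves that the same condition suffices for every input.

## 4 Construction of the hard inputs: the lower bound

The hard inputs are flat except for one random coordinate, which controls the phase of the lattice. Let $\beta$ be the density of a sum of four independent $\mathrm{Unif}[-1,1]$ variables. For $n<d$, draw $Y$ from one of the two densities
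$$\beta_\pm(y):=\beta(y)\big(1\pm(-1)^n\cos\pi y\big),$$
and set
$$x=\frac{(Y,1,\dots,1,0,\dots,0)}{\sqrt{n+Y^2}}\qquad(n\text{ ones}).\tag{1}$$

**Lemma 4.1.** *Let $n$ be large and $\omega_n=\pi\big(\sqrt n+\frac2{3\sqrt n}\big)$. For $|t|\le n^{1/8}$, the density of $X_x$, averaged over $Y$, is*
$$\varphi(t)\Big(1\pm\cos\omega_nt+O\big((1+t^4)/n\big)\Big).$$

These inputs detect a large Fourier coefficient of $g\varphi$, whichever sign it has.

We then prove a stability theorem. A codebook with relative Gaussian excess well below $1/(BJ)$ must nearly coincide with $q$, except possibly at its $J$ outermost points on each side. Such a codebook cannot average out the oscillation near $q_{B-J}$. This forces a Fourier coefficient of relative size $\sqrt J/B$, which (1) exploits once $J$ exceeds a large multiple of $(B/\log B)^{2/5}$. The details are in Appendix C.

## Limitations

We have not optimized the constants or run experiments, and Theorem 2.1 makes no claim at practical bit widths. Algorithm 1 is not designed to be unbiased. The lower bounds do not cover input-dependent side information (such as EDEN's scale factor), entropy coding, or vector codebooks.

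## A Scalar estimates

Unless stated otherwise, $B$ is sufficiently large and the constants in $O$, $\lesssim$ and $\asymp$ are absolute. Put $M=4\sqrt{\log B}$, so that
$$\int_{|t|>M}(1+t^6)\varphi(t)\,dt\lesssim B^{-7}.$$

### A.1 Reduction to one coordinate

**Lemma A.1.** *For every $B\ge2$,*
$$\mathrm{Had}(B,d)=\inf_g\sup_{\|x\|_2=1}\mathbb Eg(X_x),$$
*where $g(t)=\mathbb Ee_p(t)$ for a random codebook $p$, and $g$ may be taken even. Also $\mathrm{Haar}(B,d)\le L_B$. For large $B$ and $d\ge B^{3/2}$,*
$$\mathrm{Haar}(B,d)\ge\big(1-O(B^{-3/2}\log^2B)\big)L_B .$$

*Proof.* Using $p$ in every coordinate gives error $\mathbb Eg(X_x)$, by orthogonality. Conversely, run any scheme on $D'x$, where $D'$ is a fresh sign matrix. Then $DD'$ is independent of the codebooks, so the error is at least $d^{-1}\sum_i\mathbb Ee_{\mathcal C_i}(X_x)$ with $X_x$ independent of $\mathcal C_i$. Take $p$ to be a uniformly chosen $\mathcal C_i$, padded to $B$ points and randomly reflected.

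The same argument with a uniform input gives $\mathrm{Haar}(B,d)=\inf_p\mathbb Ee_p(Z)$, where $Z$ is a coordinate of a uniform point on the sphere of radius $\sqrt d$. Write $G=rZ$ with $r>0$ independent of $Z$ and $\mathbb Er^2=1$. Then
$$L_B=\mathbb E[r^2e_{q/r}(Z)]\ge\mathrm{Haar}(B,d).$$

On $[-M,M]$, the density of $Z$ is $(1+O(M^4/d))\varphi$. A codebook with $\mathbb Ee_p(Z)\le1$ satisfies $e_p(t)\lesssim1+t^2$. Hence $\mathbb Ee_p(Z)\ge(1-O(M^4/d))(L_B-O(B^{-7}))$. ∎

In particular, $\mathrm{Had}(B,d)$ is nondecreasing in $d$.

### A.2 The Lloyd–Max codebook

Define $\ell(u,v)=\int_u^v\min\{(t-u)^2,(t-v)^2\}\varphi(t)\,dt$. Then $L(p)$ is $\sum_j\ell(p_j,p_{j+1})$ plus two end terms.

Suppose $[u,v]$ has midpoint $t$ and $\rho:=(1+|t|)(v-u)\lesssim1$. Pairing $t+s$ with $t-s$ cancels the linear variation of the densities, giving
$$F(v)-F(u)=(v-u)f(t)e^{O(\rho^2)},\qquad \ell(u,v)=\tfrac{\pi\sqrt3}2\big(F(v)-F(u)\big)^3e^{O(\rho^2)}.\tag{2}$$

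For $1\le j<B$, let
$$a_j=q_{j+1}-q_j,\qquad t_j=\tfrac12(q_j+q_{j+1}),\qquad\rho_j=(1+|t_j|)a_j .$$

**Lemma A.2.** *There is $\delta=1/(B+O(1))$ such that, with $w(t):=\delta/f(t)$:*

- *(a) $\rho_j\lesssim1$, $\ a_j=w(t_j)e^{O(\rho_j^2)}$, and $F(q_{j+1})-F(q_j)=\delta e^{O(\rho_j^2)}$.*
- *(b) If $t_{j-1}\ge1$, then $a_j-a_{j-1}\asymp t_ja_j^2$.*
- *(c) $\sum_{i:|t_i|\le|t_j|}\rho_i^2\lesssim\rho_j$.*
- *(d) If $t=q_{B-k}$ with $0\le k\le\sqrt B$, then $1-F(t)\asymp f(t)/t\asymp(k+1)\delta$.*
- *(e) $e_q\lesssim w^2$ on $\mathbb R$. Equivalently, $e_q\varphi\lesssim\delta^2f$.*

*Proof.* Let $j_0$ be the first index with $t_{j_0}\ge0$. By symmetry, consider only $j\ge j_0$. Put
$$I(l,z)=\int_0^{l/2}ue^{-zu-u^2/2}\,du .$$
Each $q_j$ is the Gaussian centroid of its cell. With $a_B=\infty$, this says
$$I(a_j,q_j)=I(a_{j-1},-q_j).\tag{3}$$

Let $j>j_0$. Then $q_j>0$, so (3) gives $a_j\ge a_{j-1}$. Since $a_{j-1}/2\le q_j$, the right side of (3) is at least $a_{j-1}^2/8$. The left side is at most $\min\{1,q_j^{-2}\}$. This proves $\rho_{j-1}\lesssim1$.

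Write $I(l,z)=\frac{l^2}8e^{\Lambda(zl,l^2)}$, where
$$\Lambda(\alpha,\alpha')=\log\int_0^12u\,e^{-\alpha u/2-\alpha'u^2/8}\,du .$$
For $j_0<j<B$, equation (3) becomes
$$2\log(a_j/a_{j-1})=\Lambda(-q_ja_{j-1},a_{j-1}^2)-\Lambda(q_ja_j,a_j^2).\tag{4}$$
The arguments lie in a fixed compact set, on which both partial derivatives of $\Lambda$ are negative and of order one. Thus $a_j\asymp a_{j-1}$ and
$$q_ja_j^2\lesssim a_j-a_{j-1}\lesssim\rho_ja_j.\tag{5}$$
This gives (b). It also gives
$$\rho_j-\rho_{j-1}=(1+t_j)(a_j-a_{j-1})+(t_j-t_{j-1})a_{j-1}\gtrsim\rho_j^2 .$$
Telescoping proves (c), as well as $\sum_{j_0<i\le j}\rho_i^3\lesssim\rho_j^2$.

Next use the expansion
$$\Lambda(\alpha,\alpha')=-\alpha/3+c_1\alpha^2+c_2\alpha'+O(|\alpha|^3+|\alpha|\alpha'+\alpha'^2).$$
By (5), the $c_1$ and $c_2$ terms contribute $O(\rho_j^3)$ to (4). Therefore
$$\log\frac{a_j}{a_{j-1}}=\frac{q_j(a_j+a_{j-1})}6+O(\rho_j^3)=\frac{t_j^2-t_{j-1}^2}6+O(\rho_j^3).$$
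Summing and applying (2) proves (a), with $\delta:=a_{j_0}f(t_{j_0})$.

At $j=B$, equation (3) gives $(1+q_B)^{-2}\lesssim a_{B-1}^2$, so $\rho_{B-1}\asymp1$. Mills' estimate $1-F(t)\asymp f(t)/(1+t)$ now gives $1-F(q_B)\asymp\delta$. Adding the masses in (a) and using (c) yields $1/\delta=B+O(1)$ and (d).

Between $q_1$ and $q_B$, (e) follows from (a). For $t>q_B$, it follows from $w(t)\ge w(q_B)q_B(t-q_B)/3\gtrsim t-q_B$. ∎

For an integer $1\le J\le\sqrt B$, we always write $T=q_{B-J}$ and $a=w(T)$. Call an index $j$ *central* if $|q_j|\le T$. Part (d) gives
$$T^2=6\log(B/J)+O(\log\log B),\quad a\asymp\frac1{JT},\quad a^3\varphi(T)\asymp\delta^3,\quad1-F(T)\asymp J\delta.\tag{6}$$

## B Full proof of Theorem 2.1

In this section $J$ is any integer in $[B^{0.39},B^{0.41}]$. Lemma A.2 gives
$$T^2\ge3.5\log B,\qquad q_B\le1.4T,\qquad\gamma=(1+O(1/B))\delta .$$
The right tail is translated by
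$$\theta:=p_{B-J}-T=U\gamma/f(T)+O(Ta^2).$$
Hence $|\theta|<a$ and $|\mathbb E\theta|\lesssim Ta^2$. Set
$$g_c(t)=\mathbb E\big[e_p(t)\mathbf 1\{p_{J+1}\le t\le p_{B-J}\}\big],\quad e_+(t)=e_q(t)\mathbf 1\{t\ge T\},\quad h_1(t)=\mathbb Ee_+(t-\theta).$$
The averaged error function is $g(t)=g_c(t)+h_1(t)+h_1(-t)$.

### B.1 Gaussian error

**Lemma B.1.** *$\mathbb Eg(G)\le L_B+O(\delta^3/J)$.*

*Proof.* Both $p$ and $q$ have $N=B-2J-1$ central gaps. For either codebook, the values $\rho^2$ in (2) sum over these gaps to at most a constant times
$$\int_{-T-a}^{T+a}(1+|t|)^2w(t)\,dt\lesssim Ta\asymp1/J .$$
So the central gaps of $p$ cost $\frac{\pi\sqrt3}2N\gamma^3+O(\delta^3/J)$. The $F$-masses of the central gaps of $q$ have mean $\gamma$. By convexity, those gaps cost at least $\frac{\pi\sqrt3}2N\gamma^3-O(\delta^3/J)$.

For $t\ge T$,
$$\mathbb E\varphi(t+\theta)\le\varphi(t)\,\mathbb Ee^{-t\theta}\le\varphi(t)\big(1+O(t^2a^2e^{ta})\big).$$
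By Lemma A.2(e), translating a tail therefore adds at most a constant times
$$a^2\delta^2\int_T^\infty t^2e^{ta}f(t)\,dt\lesssim a^2T^2J\delta^3\asymp\delta^3/J.\qquad∎$$

### B.2 Comparing a Rademacher sum with a Gaussian

For the rest of this section, write $s=T+i\xi$ and
$$\widehat h(\xi)=\int h(t)e^{-s(t-T)}\,dt .$$

**Lemma B.2.** *Let $h$ be continuous, let $h(t)e^{-Tt}$ be integrable, and suppose $|\widehat h(\xi)|\le\min\{P_0,P_2/\xi^2\}$. For every unit vector $x$, with $\kappa=\sum_jx_j^4$,*
$$|\mathbb Eh(X_x)-\mathbb Eh(G)|\lesssim\kappa\,\varphi(T)\,(P_2+T^4P_0).$$

*Proof.* By Fourier inversion, the left side is at most a constant times $\varphi(T)\int|\widehat h|\,m$, where
$$m(\xi)=e^{-T^2/2}\Big|\prod_j\cosh(sx_j)-e^{s^2/2}\Big|\le2 .$$
Let $\sigma=\sqrt{2\kappa}$. If $\sigma T>1$, the claim follows from
$$\int|\widehat h|\le4\sqrt{P_0P_2}\le2T^{-2}(P_2+T^4P_0).$$

Assume $\sigma T\le1$, and define
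$$N(\xi)=\Big(\sum_{j:|x_j|\le\sigma}\sin^2(\xi x_j)\Big)^{1/2}.$$
The omitted coordinates have total squared mass at most $\kappa/\sigma^2=1/2$. Thus $N(\xi)\gtrsim|\xi|$ for $|\xi|\le1/\sigma$. The identity $|\cosh(u+iv)|^2=\cosh^2u-\sin^2v$ gives
$$m(\xi)\le e^{-cN(\xi)^2}+e^{-\xi^2/2}.\tag{7}$$

For $|\xi|\le1/\sigma$, we have $m(\xi)\lesssim\kappa|s|^4e^{-c'\xi^2}$. When $\kappa|s|^4\ge1$ this follows from (7). Otherwise every $|sx_j|\le1$, and it follows from $\log\cosh z=z^2/2+O(|z|^4)$. This range contributes $O(\kappa T^4P_0)$.

On any interval of length $1/\sigma$, let $\xi_0$ minimize $N$. By the triangle inequality,
$$2N(\xi)\ge N(\xi)+N(\xi_0)\ge N(\xi-\xi_0)\gtrsim|\xi-\xi_0|$$
on that interval. By (7), $m$ has integral $O(1)$ there. So the range $|\xi|>1/\sigma$ contributes at most a constant times $P_2\sum_{k\ge1}\sigma^2/k^2\lesssim\kappa P_2$. ∎

### B.3 Tail region

**Lemma B.3.** *$|\widehat{h_1}(\xi)|\lesssim\min\{a^2/T,\ a\sqrt J/\xi^2\}$.*

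*Proof.* We have $\widehat{h_1}=\widehat{e_+}\cdot\mathbb Ee^{-s\theta}$. The density of $\theta$ multiplied by $e^{-T\theta}$ is monotone and $O(1/a)$ on its support. Integration by parts gives
$$|\mathbb Ee^{-s\theta}|\lesssim\min\{1,1/(a|\xi|)\}.\tag{8}$$

Let $j=B-k$ with $1\le k\le J$. Lemma A.2 gives $a_j\asymp aJ/k$. Since $t_j\le1.4T$,
$$e^{-T(t_j-T)}\le\big(f(t_j)/f(T)\big)^{5/2}\lesssim(k/J)^{5/2}.$$
Thus $W_j:=a_je^{-T(t_j-T)}\lesssim a(k/J)^{3/2}$. Integrating over each gap and over $[q_B,\infty)$,
$$|\widehat{e_+}|\lesssim\sum_ja_j^2W_j+J^{-5/2}T^{-3}\lesssim a^3J\asymp a^2/T .$$
This proves the first bound. It also proves the second when $y:=|\xi|/T\le\sqrt J$.

Let $y>\sqrt J$. The derivative of $e_+$ jumps by $-2a_j$ at $t_j$, so two integrations by parts give
$$s^2\widehat{e_+}(\xi)=\frac2s-2e^{i\xi T}\sum_{j=B-J}^{B-1}W_je^{-i\xi t_j}.\tag{9}$$

We use the Kusmin–Landau inequality [Mor58]: if the differences $\alpha_{j+1}-\alpha_j$ are monotone and lie in $[n+\lambda,n+1-\lambda]$ for some integer $n$, then $|\sum_je^{2\pi i\alpha_j}|\le1/\lambda$.

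Take $\alpha_j=|\xi|t_j/2\pi$ on a dyadic block $K\le k<2K$. By Lemma A.2, its first differences are $\asymp y/K$ and its second differences are $\asymp y/K^2$. Consider any partial sum of $e^{2\pi i\alpha_j}$ in the block.

- If $y\le cK$ for a small constant $c$, the inequality bounds it by $O(K/y)=O(\sqrt J)$.
- If $cK<y\le K^2/4$, put $\lambda=\sqrt y/K$. The first differences meet $O(y/K)$ unit intervals. In each, $O(1/\lambda)$ differences lie within $\lambda$ of an integer, and the other terms sum to $O(1/\lambda)$. The total is $O(\sqrt y)$.
- If $y>K^2/4$, the number of terms is $O(\sqrt y)$.

In all cases the partial sum is $O(\sqrt J+\sqrt y)$. On the block, $W_j$ is a product of two monotone sequences, and its maximum and total variation are $O(a(K/J)^{3/2})$. Sum by parts and then sum over the blocks. Since $1/|s|\lesssim a\sqrt J$, equation (9) gives
$$\xi^2|\widehat{e_+}(\xi)|\lesssim a(\sqrt J+\sqrt y)\asymp a\sqrt J\big(1+\sqrt{a|\xi|}\big).$$
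Multiplying by (8) finishes the proof. ∎

### B.4 Central region

Let $g_0(t)=\gamma^2/(12f(t)^2)=\frac\pi2\gamma^2e^{t^2/3}$.

**Lemma B.4.** *For $|t|\le T-a$, we have $|g_c(t)-g_0(t)|\lesssim(1+|t|)^2w(t)^4$.*

*Proof.* Put $v=\gamma/f(t)$ and $\rho=(1+|t|)v\lesssim1/J$. For $|u|\le1$,
$$Q(u):=F^{-1}(F(t)+u\gamma)-t=vu+\tfrac t6v^2u^2+O(v\rho^2).$$
The dither gives $g_c(t)=\int_0^1\min\{Q(u)^2,Q(u-1)^2\}\,du$. Choose the first branch for $u\le\frac12$ and the second otherwise. This choice is wrong only when $|u-\frac12|\lesssim\rho$, and there the branches differ by $O(v^2\rho)$. Hence
$$g_c(t)=\int_{-1/2}^{1/2}Q(u)^2du+O(v^2\rho^2)=\frac{v^2}{12}+O(v^2\rho^2).\qquad∎$$

*Proof of Theorem 2.1.* Take a smooth $\chi:\mathbb R\to[0,1]$ supported on $[T-2a,1.7T]$ and equal to one on $[T-a,1.6T]$. Choose it with $\chi^{(k)}=O(a^{-k})$ on the left transition and $\chi^{(k)}=O(1)$ on the right, for $k=1,2$. Define
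$$h_2=\chi\cdot(g_c-g_0),\qquad h=h_1+h_2,\qquad r(t)=(1-\chi(|t|))(g_c(t)-g_0(t)).$$
Then $g(t)=g_0(t)+r(t)+h(t)+h(-t)$. We compare each term at $X=X_x$ and at $G$.

*The term $g_0$.* Every even moment of $X$ is at most that of $G$, and $\mathbb EX^4=3-2\kappa$. Expanding the exponential gives
$$\mathbb Eg_0(X)-\mathbb Eg_0(G)\le-\tfrac\pi{18}\gamma^2\kappa .$$

*The term $r$.* Bentkus and Dzindzalieta [BD15] proved that $\mathbb P(X\ge t)\le3.18\,\mathbb P(G\ge t)$ for all $t$. Apply this to the increasing function $\psi(t)=(1+t)^2w(t)^4$, truncated at $T$. By Lemma B.4, the range $|t|\le T$ contributes to $\mathbb E|r(X)|$ and $\mathbb E|r(G)|$ at most a constant times
$$\mathbb E\psi(\min\{|G|,T\})\lesssim\delta^3\int_0^T(1+t)^2w(t)\,dt+Ta^4\varphi(T)\lesssim\delta^3/J .$$
Outside this range, $-g_0\le r\le0$, and $r$ vanishes unless $|t|\ge1.6T$. Moreover $\int_{1.6T}^\infty g_0\varphi\lesssim\delta^2B^{-1.49}\lesssim\delta^3/J$. Hence
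$$\mathbb Er(X)-\mathbb Er(G)\le O(\delta^3/J).$$

*The term $h$.* The interval $[T-2a,T+a]$ meets $O(1)$ central gaps, each of length $\asymp a$. On this interval $g_c$ and $g_0$ are $O(a^2)$, their derivatives are $O(a)$, and their second derivatives are measures of total variation $O(a)$. The same bounds therefore hold for $h_2$.

On $[T+a,1.7T]$ we have $g_c=0$, $\ |h_2''|\lesssim T^2g_0$, and
$$g_0(t)e^{-T(t-T)}\lesssim a^2e^{-T(t-T)/10}.$$
It follows that $|\widehat{h_2}|\lesssim\min\{a^2/T,\ a/\xi^2\}$. Lemmas B.2 and B.3, with (6), now give
$$|\mathbb Eh(X)-\mathbb Eh(G)|\lesssim\kappa\varphi(T)(a\sqrt J+T^3a^2)\lesssim\kappa\delta^3J^{5/2}\log B .$$

Adding the three estimates and Lemma B.1,
$$\mathbb Eg(X)\le L_B+C\delta^3/J-\kappa\delta^2\big(c-C\delta J^{5/2}\log B\big).$$
For the value of $J$ in Algorithm 1 and small $c_0$, the bracket is nonnegative. Finally, $\delta^3/J\asymp L_BB^{-7/5}\log^{2/5}B$. ∎

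## C Full proof of Theorem 1.1

### C.1 Stability of the Lloyd–Max codebook

**Lemma C.1.** *Let $1\le J\le\sqrt B$ and $0<\nu\le1$. If $|p_j-q_j|\ge\nu a$ for some central $j$, then*
$$L(p)-L_B\gtrsim\nu^2\delta^3/J .$$

*Proof.* A smooth function $A$ of two variables satisfies
$$A(v,v')-A(0,0)=\int_0^v\partial_1A(s,s)\,ds+\int_0^{v'}\partial_2A(s,s)\,ds-\iint_{\triangle(v,v')}\partial_{12}A,$$
where $\triangle(v,v')$ is the triangle with vertices $(v,v)$, $(v',v')$ and $(v,v')$.

Put $v_j=p_j-q_j$ and apply this to each $A(s,s')=\ell(q_j+s,q_{j+1}+s')$. Direct differentiation gives $\partial_{12}\ell(u,u')=-\frac{u'-u}2\varphi(\frac{u+u'}2)$. Summing and including the end terms,
$$L(p)-L_B=\sum_{j=1}^B\int_0^{v_j}\Gamma_j(s)\,ds+\sum_{j=1}^{B-1}\iint_{\triangle(v_j,v_{j+1})}\frac{a_j+s'-s}2\,\varphi\Big(t_j+\frac{s+s'}2\Big)ds\,ds'.\tag{10}$$
Here $\Gamma_j(s)=\partial_jL(q+s\mathbf 1)$. With $t_0=-\infty$ and $t_B=\infty$, the centroid condition gives
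$$\Gamma_j(s)=2e^{-sq_j-s^2/2}\int_{t_{j-1}}^{t_j}(q_j-t)\big(e^{s(q_j-t)}-1\big)\varphi(t)\,dt .$$
So $\Gamma_j(s)$ has the sign of $s$. Also $a_j+s'-s>0$ on each triangle, because $p$ is increasing. Thus every term of (10) is nonnegative. These statements hold for all $B\ge2$.

There are $\asymp B$ indices with $|q_j|\le1$. For them, $|\Gamma_j(s)|\gtrsim\delta^3|s|$ when $|s|\le1$. If all of them have $|v_j|\ge\nu a/2$, the first sum in (10) is at least of order $B\delta^3\nu^2a^2\gtrsim\nu^2\delta^3/J$.

Otherwise, start at such an index with $|v_j|<\nu a/2$. Walk toward the index in the hypothesis, and stop the first time that $|v_j|\ge\nu a$. Let $\bar v_j$ be $v_j$ clipped to $[-\nu a,\nu a]$.

For each gap on this walk, $\triangle(\bar v_j,\bar v_{j+1})\subseteq\triangle(v_j,v_{j+1})$. On the smaller triangle the Gaussian factor is $\asymp\varphi(t_j)\asymp\delta^3/a_j^3$, and $a_j+s'-s$ has mean at least $2a_j/3$. By Cauchy–Schwarz,
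$$L(p)-L_B\gtrsim\delta^3\sum_{\text{walk}}\frac{(\bar v_{j+1}-\bar v_j)^2}{a_j^2}\gtrsim\frac{\delta^3\nu^2a^2}{\sum_{\text{walk}}a_j^2}.$$
The denominator is at most a constant times $\int_{-T}^Tw\lesssim a/T\asymp Ja^2$. ∎

**Lemma C.2.** *For every codebook $p$ and bounded interval $I$,*
$$\int_Ie_p\varphi\lesssim L(p)-L_B+\delta^2\int_If+\delta^3 .$$

*Proof.* The interval meets $k\lesssim1+B\int_If$ cells of $q$. Adding their points to $p$ shows that
$$L_{B+k}\le L(p)-\int_Ie_p\varphi+\int_Ie_q\varphi .$$
By Lemma A.2, deleting the point nearest zero from an optimal $N$-point codebook costs $O(N^{-3})$. Thus $L_B-L_{B+k}\lesssim k\delta^3$. Now apply Lemma A.2(e). ∎

### C.2 Proof of Lemma 4.1

The Fourier transform $(\sin\xi/\xi)^4$ of $\beta$ has fourth-order zeros at the nonzero multiples of $\pi$. So $\beta_\pm$ are probability densities, and they are even and $C^2$. By Poisson summation, for every $z_0$,
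$$2\sum_{z\in z_0+2\mathbb Z}\beta(z)\,(1,z,z^2)=(1,0,\tfrac43).\tag{11}$$

Let $S_n$ be a sum of $n$ independent signs. Then $X_x$ has the law of $\tau_{S_n}(Y)$, where
$$\tau_k(y)=\frac{k+y}{\sqrt{n+y^2}}.$$
Its density at $t$ is $\sum_k\mathbb P(S_n=k)\beta_\pm(y)/\tau_k'(y)$, where $y$ solves $\tau_k(y)=t$.

Put $z=t\sqrt n-k$. The equation becomes $z=y-t(\sqrt{n+y^2}-\sqrt n)$. Only $|z|\le5$ contributes, and then there is a unique solution $y\in[-6,6]$. With $\mathcal E$ denoting terms of size $O((1+t^4)/n)$, Taylor's and Stirling's formulas give
$$y=z+\frac{tz^2}{2\sqrt n}+\mathcal E,\qquad\frac1{\tau_k'(y)}=\sqrt n\Big(1+\frac{tz}{\sqrt n}+\mathcal E\Big),\qquad\mathbb P(S_n=k)=\frac{2\varphi(t)}{\sqrt n}\Big(1+\frac{tz}{\sqrt n}+\mathcal E\Big).$$
The density divided by $\varphi(t)$ is therefore
$$2\sum_{z\in t\sqrt n-n+2\mathbb Z}\Big[\beta_\pm(z)+\frac t{\sqrt n}\Big(z\beta_\pm(z)+\tfrac12\big(z^2\beta_\pm(z)\big)'\Big)\Big]+\mathcal E .$$
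The cosine factor in $\beta_\pm$ is constant on this lattice. By (11) and its derivative in $z_0$, the expression equals
$$1\pm\Big(\cos(\pi t\sqrt n)-\frac{2\pi t}{3\sqrt n}\sin(\pi t\sqrt n)\Big)+\mathcal E=1\pm\cos\omega_nt+\mathcal E.\qquad∎$$

### C.3 Proof of Theorem 1.1

The upper bound follows from Theorem 2.1 and Lemma A.1. For the lower bound, set
$$J=\lceil C_0(B/\log B)^{2/5}\rceil,\qquad\eta=\nu^3\delta^3/J .$$
We will choose $\nu$ small and $C_0$ large. The implied constants below depend on neither, once $B$ is large enough.

By Lemma A.1, it suffices to rule out a random codebook $p$ for which $g=\mathbb Ee_p$ is even and
$$\mathbb Eg(X_x)\le L_B+\eta\quad\text{for every unit }x\in\mathbb R^d.\tag{12}$$
Assume (12). A coordinate vector gives $g(1)\le1$. Since $\sqrt g$ is 1-Lipschitz, $g(t)\lesssim1+t^2$.

**Step 1: the codebook is nearly optimal for a Gaussian.** Apply Lemma 4.1 with $n=d-1$ and average over the two signs. This gives
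$$L_B+\eta\ge\big(1-O(M^4/d)\big)\big(\mathbb Eg(G)-O(B^{-7})\big).$$
Since $\delta^2M^4/d=o(\eta)$,
$$0\le\mathbb EL(p)-L_B\le2\eta.\tag{13}$$
Applying Lemma C.2 to unit intervals covering $[-M,M]$, we obtain
$$\int(1+t^4)g\varphi\lesssim\delta^2.\tag{14}$$

**Step 2: the Fourier coefficients are small.** Let $\Psi(\omega)=\int g(t)\varphi(t)\cos\omega t\,dt$, the Fourier transform of $g\varphi$. Take $n\asymp a^{-2}=B^{4/5+o(1)}$, so that $n<d$. Lemma 4.1, (12) and (14) give, for both signs,
$$L_B+\eta\ge\mathbb Eg(G)\pm\Psi(\omega_n)-O(\delta^2/n).$$
Since $\mathbb Eg(G)\ge L_B$, we get $|\Psi(\omega_n)|\lesssim\eta+\delta^2a^2$.

Consecutive frequencies are $O(a)$ apart, and $|\Psi''|\lesssim\delta^2$ by (14). Linear interpolation therefore gives, on any band $c/a\le|\omega|\le C/a$ with absolute constants $c,C$,
$$|\Psi(\omega)|\lesssim\eta+\delta^2a^2.\tag{15}$$

**Step 3: the error function oscillates.** Fix a nonzero smooth function $\zeta\ge0$ supported on $[-2,-1]$. Define
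$$V(t)=\frac{F(t)-F(T)}\delta,\qquad\psi(t)=\zeta\big(T(t-T)\big)\cos2\pi V(t).$$
The support of $\psi$ lies in $W=[T-2/T,\,T-1/T]$, where $w\asymp a$.

There are $O(J)$ gaps of $q$ meeting $[T-2/T,T]$, each of $F$-mass $\delta(1+O(J^{-2}))$. At their endpoints, $V(q_j)=j-(B-J)+O(1/J)$. Writing $\|\cdot\|_{\mathbb Z}$ for the distance to the integers, we get
$$e_q(t)=w(t)^2\big(\|V(t)\|_{\mathbb Z}^2+O(1/J)\big)\qquad(t\in W).$$

Change variables using $w^2\varphi\,dt=6\pi\sqrt3\,\delta^3dV$. As a function of $V$, the factor $\zeta$ has integral $\asymp J$ and total variation $O(1)$. Since $\int_0^1\|v\|_{\mathbb Z}^2\cos2\pi v\,dv=-1/(2\pi^2)$,
$$\Big|\int e_q\varphi\psi\Big|\gtrsim J\delta^3 .$$

Call $p$ *good* if $|p_j-q_j|<\nu a$ for all central $j$. By (13), Lemma C.1 and Markov's inequality, $p$ is good with probability $1-O(\nu)$.

For good $p$, we have $|e_p-e_q|\lesssim\nu a^2$ on $W$, and $\int_Wa^2\varphi\asymp J\delta^3$. For every $p$, Lemma C.2 gives
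$$\int_W(e_p+e_q)\varphi\lesssim L(p)-L_B+J\delta^3 .$$
Averaging over the two cases and using (13) yields $\int_W|g-e_q|\varphi\lesssim\nu J\delta^3$. We fix $\nu$ small enough that
$$\Big|\int g\varphi\psi\Big|\gtrsim J\delta^3.\tag{16}$$

**Step 4: the two estimates conflict.** Let $\mathcal F\psi$ be the ordinary Fourier transform of $\psi$. In the variable $u=T(t-T)$, the function $V$ has first derivative $\asymp J$ on the support of $\zeta$, and each higher derivative is $O(J)$.

Outside a suitable band $c/a\le|\omega|\le C/a$, the phases $\pm2\pi V-\omega u/T$ therefore have derivative of size $\gtrsim J+|\omega|/T$. Four integrations by parts give
$$|\mathcal F\psi(\omega)|\lesssim T^{-1}(J+|\omega|/T)^{-4}.$$
So $|\mathcal F\psi|$ has integral $O(J^{-3})$ outside the band. Inside the band, Cauchy–Schwarz and $\|\psi\|_2^2\lesssim1/T$ bound its integral by $O((aT)^{-1/2})=O(\sqrt J)$.

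Parseval's identity and (14)–(16) now imply
$$J\delta^3\lesssim\sqrt J\,(\eta+\delta^2a^2)+\delta^2J^{-3}.$$
The terms $\sqrt J\eta$ and $\delta^2J^{-3}$ are $o(J\delta^3)$. Hence $\sqrt J\delta\lesssim a^2$, which by (6) means $J^{5/2}\log B\lesssim B$. This is false when $C_0$ is a sufficiently large absolute constant.

Thus $\mathrm{Had}(B,d)\ge L_B+\eta$, where $\eta\asymp L_BB^{-7/5}\log^{2/5}B$. Since $\mathrm{Haar}(B,d)\le L_B$, the theorem follows. ∎

## D Proofs of Theorems 1.2 and 1.3

### D.1 Proof of Theorem 1.2

Fix any $B\ge2$. In this proof, constants may depend on $B$. We first find an input on which $q$ has error greater than $L_B$.

By Dirichlet's approximation theorem, there is a sequence of integers $m\to\infty$ with $\max_j\|mt_j\|_{\mathbb Z}\to0$. Let $n=4m^2$ and $X=S_n/\sqrt n$, which takes values in $m^{-1}\mathbb Z$. For lattice points $|t|\le n^{1/8}$, Stirling's formula gives
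$$\mathbb P(X=t)=\frac1m\Big(\varphi(t)-\frac{\varphi^{(4)}(t)}{12n}+O\Big(\frac{(1+t^8)\varphi(t)}{n^2}\Big)\Big).$$
The remaining points contribute $o(1/n)$ to $\mathbb Ee_q(X)$, by subgaussianity.

The derivative of $e_q\varphi$ jumps by $-2a_j\varphi(t_j)$ at $t_j$. With $b_2(u)=u^2-u+\frac16$ and $\{\cdot\}$ denoting the fractional part, the Euler–Maclaurin formula gives
$$\frac1m\sum_{k\in\mathbb Z}(e_q\varphi)(k/m)=L_B+\frac1{m^2}\sum_ja_j\varphi(t_j)\,b_2(\{mt_j\})+o(m^{-2}).$$
Along our sequence, $b_2(\{mt_j\})\to\frac16$. Integration by parts gives $\int e_q\varphi^{(4)}=-2\sum_ja_j(t_j^2-1)\varphi(t_j)$. Together,
$$\mathbb Ee_q(X)=L_B+\frac1{6n}\sum_ja_j\varphi(t_j)(t_j^2+3)+o(1/n).$$
Fix an $n$ for which this exceeds $L_B$.

Suppose that $\mathrm{Had}(B,d)\le L_B$ for every $d$. Lemma A.1 supplies random codebooks $p^{(d)}$ with worst-case error at most $L_B+1/d$. The functions $(\mathbb Ee_{p^{(d)}})^{1/2}$ are 1-Lipschitz, and $S_d/\sqrt d\to G$ in quadratic Wasserstein distance. Hence $\mathbb EL(p^{(d)})\to L_B$.

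The first sum in (10) then forces $p^{(d)}\to q$ in probability. By Fatou's lemma,
$$\liminf_d\mathbb Ee_{p^{(d)}}(X)\ge\mathbb Ee_q(X)>L_B,$$
a contradiction. Monotonicity in $d$ and Lemma A.1 complete the proof. ∎

### D.2 Proof of Theorem 1.3

**Part 1, upper bound.** By Lemma A.2, $e_q\le(\frac14+o(1))w^2$ on every fixed bounded interval, and $e_q\lesssim w^2$ everywhere. Here $w(t)^2=6\pi\delta^2e^{t^2/3}$.

Comparison of even moments gives $\mathbb Ee^{X_x^2/3}\le\sqrt3$ and $\mathbb Ee^{2X_x^2/5}\le\sqrt5$. The second bound makes the variables $e^{X_x^2/3}$ uniformly integrable. Therefore, uniformly in $x$ and $d$,
$$\mathbb Ee_q(X_x)\le\big(\tfrac{3\pi\sqrt3}2+o(1)\big)\delta^2=(3+o(1))L_B .$$

**Part 1, lower bound.** Fix $n$, and use (1) with a deterministic value $y$ in place of $Y$. Since $e_q$ is even, the error is $\sum_k\mathbb P(S_n=k)e_q(\tau_k(y))$.

The slopes $\lambda_k=(F\circ\tau_k)'(\frac12)$ are a common nonzero multiple of
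$$(2n-k)\exp\Big(-\frac{(2k+1)^2}{6(4n+1)}\Big),\qquad k=-n,-n+2,\dots,n .$$
The exponents are distinct rationals. Since $e$ is transcendental, the slopes are linearly independent over $\mathbb Q$. By Kronecker's theorem, for each $0<\nu<\frac12$ there is $s_0$, independent of $B$, such that $\{(s\lambda_k)_k:0\le s\le s_0\}$ is $\nu$-dense modulo one.

For $y=\frac12+s\delta$ with $0\le s\le s_0$,
$$F(\tau_k(y))/\delta=F(\tau_k(\tfrac12))/\delta+s\lambda_k+o(1).$$
For thresholds $t_j$ within a bounded number of cells of $\tau_k(\frac12)$, Lemma A.2 shows that consecutive values of $F(t_j)/\delta$ differ by $1+o(1)$. We can therefore choose $s$ so that every $\tau_k(y)$ lies within $\nu+o(1)$ cell widths of a threshold. The error is then at least
$$\big(\tfrac12-\nu-o(1)\big)^2\,6\pi\delta^2\ \mathbb E\exp\big(\tau_{S_n}(\tfrac12)^2/3\big).$$
Let $B\to\infty$, then $\nu\to0$, and then $n\to\infty$. By the central limit theorem and Fatou's lemma, the last expectation has lower limit at least $\sqrt3$. This gives $(3-o(1))L_B$.

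**Part 2.** The second largest point of the codebook in [FIK+26, Algorithm 1] is
$$p_{B-1}=F^{-1}\big(1-(\tfrac32-U)/B\big),\qquad U\sim\mathrm{Unif}[0,1).$$
Its derivative in $U$ is $\asymp1/\sqrt{\log B}$, which is the order of $a$ when $J=1$. For a small absolute constant $\nu$, we thus have $|p_{B-1}-q_{B-1}|\ge\nu a$ with probability at least $\frac12$. Lemma C.1 gives $\mathbb EL(p)\ge L_B+c\delta^3$.

For flat inputs, the nearest-point error converges to $\mathbb EL(p)$ as $d\to\infty$. No other encoding rule has smaller error, and $\delta^3\asymp L_B/B$. ∎
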